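# When Log-Likelihood Tests Are Minimax among All Tests: Sharp Limits against Authors of No Smaller Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A text is produced either by a generative model $G_0$ or by an unknown author $G_1$ whose earlier writing is on record. Vinestock and Kipnis related the power of the log-likelihood test under a detector model $P$ to the gap $\Delta=D(G_1\|P)-D(G_0\|P)$. We ask whether any other test does better in the worst case, assuming that the author's entropy is at least that of $G_0$. Consider $n$ independent tokens, $N$ recorded tokens, and authors whose likelihood ratio to $G_0$ tends uniformly to one. Under moment and closeness conditions on $G_0$ and $P$, we find the smallest detectable gap, including its constant, in the regime where it is much larger than $1/n$. For fixed models, this gives a necessary and sufficient condition for the log-likelihood test to be asymptotically minimax among all tests. Under Zipf's law with exponent $s$ and slowly shrinking neighborhoods, the transition occurs at $n+N=n^{1/(2(s-1))+o(1)}$, or at $s=3/2$ when nothing is recorded. For $P=G_0$, the same transition holds for authors with a bounded likelihood ratio. For authors who only re-rank a Zipf distribution locally, we obtain a faster rate and its constant in closed form. Finally, we treat sequential models with next-token probabilities bounded below and a stable variance of the logarithmic loss. Against authors of unrestricted memory, a centered log-likelihood test with a variance check is asymptotically minimax, even given $e^{o(n)}$ recorded documents.

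## I. Introduction

### A. Problem Setup

Let $G_0$ be a distribution on a finite or countable alphabet, with probabilities $g_1\ge g_2\ge\dots>0$. We observe a text $X=(X_1,\dots,X_n)$ of independent tokens and test

$$H_0: X_t\sim G_0\quad\text{versus}\quad H_1: X_t\sim G_1. \tag{1}$$

The author $G_1$ is unknown. Under both hypotheses we also observe a *corpus* of $N\ge0$ independent tokens from $G_1$. A token may be a word, or a whole sentence scored without context. Dependent tokens are treated in Section IV.

For a detector model $P$, the *log-likelihood test* rejects when $L(X;P)=\sum_t\log 1/P(X_t)$ exceeds its upper $\alpha$-quantile under $H_0$. Following [1], we measure separation by

$$\Delta(G):=D(G\|P)-D(G_0\|P). \tag{2}$$

With $\mathcal H$ denoting entropy, our main class of authors is

$$\mathcal G(\delta):=\Big\{G:\ \Delta(G)\ge\delta,\ \ \mathcal H(G)\ge \mathcal H(G_0),\ \ \sup_i|G_i/g_i-1|\le\eta\Big\}. \tag{3}$$

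Let $\beta^*(\mathcal G)$ be the infimum of the worst-case Type II error over $G_1\in\mathcal G$, among tests whose Type I error is at most $\alpha$ for every $G_1\in\mathcal G$. Set $\beta^*(\emptyset)=0$. A test may be randomized and may use $G_0$, $P$, the text and the corpus in any way. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *critical separation* is

$$\delta^*:=\inf\{\delta>0:\ \beta^*(\mathcal G(\delta))\le\beta\}. \tag{4}$$

Define $\delta^{\rm LL}$ in the same way from the worst-case error of the log-likelihood test. We call that test *asymptotically minimax* if $\delta^{\rm LL}/\delta^*\to1$.

Throughout, logarithms are natural, $\Phi$ is the standard normal distribution function, and

$$z_\alpha:=\Phi^{-1}(1-\alpha),\qquad u:=z_\alpha+z_\beta,\qquad M:=n+2N .$$

### B. Motivation: Is Perplexity the Right Statistic?

Many detectors of machine-generated text are built on the log-likelihood, or log perplexity, under an open model [2], [3], [4], [5]. Vinestock and Kipnis [1] studied the choice of $P$ within this family. They assumed that $L(X;P)$ follows a location-scale law whose scale does not depend on $P$. Power is then governed by $\Delta(G_1)+\mathcal H(G_1)-\mathcal H(G_0)$, which they maximized over a relative entropy ball. They also observed that $P=G_0$ does well against humans, and proposed an explanation in which $G_0$ is a mixture of human sources. Radvand, Duenyas and Tewari [5] proved exponential error bounds for a centered version of the statistic.

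These results leave open whether the family itself is the right one. A log-likelihood test reduces the text to one number and discards the author's earlier writing. We determine when this loses nothing.

The entropy condition in (3) says that the author is at least as diverse as the generator. Some such condition is needed. If $G_0$ is a mixture of the authors, then the shift in the mean of $L(X;P)$, being linear in $G_1$, averages to zero over them.

### C. Contributions

Theorem 1 expresses $\delta^*$, with its constant, as the value of a convex program. It holds under Assumptions B1–B3 below whenever that value is much larger than $1/n$. No form is assumed for the distribution of any statistic.

Theorem 2 characterizes, for fixed models, when the log-likelihood test is asymptotically minimax: $G_0$ must put enough mass on symbols whose rank is much larger than $M$. Theorem 3 gives a version for $P=G_0$ in which the neighborhood does not shrink. Under Zipf's law, both give the threshold $M=n^{1/(2(s-1))+o(1)}$.

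Theorem 4 treats authors who locally permute the probabilities of a Zipf distribution, and gives a minimax test and the sharp constant explicitly.

Theorem 5 drops independence. It shows that a centered log-likelihood test with a variance check is asymptotically minimax for sequential models satisfying two regularity conditions.

Our lower bounds apply to a statistician who knows $G_0$. They therefore also apply when $G_0$ can only be sampled, as in [1].

### D. Testing without the Entropy Constraint

Without the entropy condition and the corpus, (1) is identity testing. Its difficulty for a given null is understood up to constant factors [6], [7], [8]. The trade-off between text and corpus sizes was found, again up to constants, by Gerber and Polyanskiy [9]. Sharp constants for a uniform null are in [10]. Our use of random-sign priors and an extremal problem follows Ingster and Suslina [11].

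Three works are close to ours in other ways. Wei and Wainwright [12] showed in a Gaussian model that testing is easier when the null lies on the boundary of an ellipse; the set $\{\mathcal H(G)\ge\mathcal H(G_0)\}$ plays a similar role here. Canonne and Yang [13] used the relation between cross-entropy, entropy and relative entropy for identity testing. Canonne and Wimmer [14] introduced testing under a permutation promise and bounded its worst-case sample complexity in total variation. These results concern rates. Deciding whether a particular test is minimax requires constants.

### E. Paper Structure

Section II gives the assumptions and a family of test statistics. Section III contains the results for independent tokens, and Section IV the result for sequential models. Section V concludes. All proofs are in the Appendix.

## II. Assumptions and Test Statistics

### A. Decomposing the Signal

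Write $\langle\phi,\psi\rangle=\sum_i g_i\phi_i\psi_i$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Let $\ell$ and $r$ be the functions $-\log G_0$ and $\log(G_0/P)$, each centered under $G_0$. Set $\sigma_0=\|\ell\|$ and $\sigma_P=\|\ell+r\|$, so that $L(X;P)$ has variance $n\sigma_P^2$ under $H_0$. From the definitions,

$$\mathcal H(G)-\mathcal H(G_0)=\sum_i(G_i-g_i)\ell_i-D(G\|G_0), \tag{5}$$

$$\Delta(G)=\sum_i(G_i-g_i)r_i+D(G\|G_0). \tag{6}$$

The sum of (5) and (6) is the shift in the mean of $L(X;P)/n$. It is at least $\delta$ on $\mathcal G(\delta)$.

### B. Assumptions

We let $n\to\infty$. Unless stated otherwise, $G_0$, $P$, $N$ and $\eta$ may depend on $n$. The constants $c,C>0$ and $\kappa<1$ do not.

(B1) $\eta\to0$ and $\eta\sqrt n\to\infty$.

(B2) $c\le\sigma_0<\infty$ and $\|r\|\le\kappa\sigma_0$.

(B3) $\sum_i g_i\phi_i^4\le C\|\phi\|^4$ for every $\phi\in\operatorname{span}\{\ell,r\}$.

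Assumption B2 is our version of the closeness constraint in [1]. If $|\log(G_0/P)|\le b$, then $\|r\|^2\le2e^bD(G_0\|P)$, so B2 holds for such $P$ in a small relative entropy ball. For fixed models, B3 only asks that $\log G_0$ and $\log P$ have finite fourth moments under $G_0$.

### C. Log-Likelihood plus Repetitions

Let $O_i$ and $Y_i$ count symbol $i$ in the text and in the corpus. Put $x_i=O_i-ng_i$ and $y_i=Y_i-Ng_i$. For scores $f_i$ and weights $v_i\ge0$, define

$$T_{f,v}:=\frac1n\sum_i f_ix_i+\frac1{nM}\sum_i\frac{v_i}{g_i}\left(\frac{x_i^2-O_i}{2}+x_iy_i\right). \tag{7}$$

The second sum measures excess repetitions, within the text and between the text and the corpus. We reject when $T_{f,v}$ exceeds its upper $\alpha$-quantile under $H_0$ given the corpus. This quantile does not depend on $G_1$. In the proofs, (7) is applied to subsamples of Poisson size. The choice $f=\ell+r$, $v=0$ gives the log-likelihood statistic.

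## III. Minimax Detection

### A. The Critical Separation

Let $m$ range over $\operatorname{span}\{\ell,r\}$ and $a$ over sequences with $0\le a_i\le\eta^2g_i$. Write $A=\frac12\sum_ia_i$ and define

$$\rho:=\max\Big\{\langle m,r\rangle+A\ :\ \ A\le\langle m,\ell\rangle,\quad n\|m\|^2+\frac{nM}{2}\sum_ia_i^2\le u^2\Big\}. \tag{8}$$

**Theorem 1.** *Assume B1–B3. If $n\rho\to\infty$, then*

$$\delta^*=(1+o(1))\,\rho .$$

*The upper bound is achieved by statistics of the form (7).*

To interpret (8), consider the author $G_i=g_i(1+m_i\pm\sqrt{a_i/g_i})$ with random signs. The tilt $m$ raises the entropy by about $\langle m,\ell\rangle$. The signs spend $A$ of this surplus and convert it into divergence. The squared signal-to-noise ratio is the sum of $n\|m\|^2$, due to the tilt, and $\frac{nM}2\sum a_i^2$, due to repetitions. As in [1], the least favorable authors form a cloud, but its center is a tilted version of $G_0$.

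**Corollary 1.1.** *Let $P=G_0$ have $d$ symbols, each of probability at least $c/d$. Assume B1–B3, $\eta^2\sqrt n/\sigma_0\to\infty$ and $nd/M\to\infty$. Then*

$$\delta^*=(1+o(1))\,\frac{u}{\sqrt n}\left(\frac1{\sigma_0^2}+\frac{2M}{d}\right)^{-1/2}. \tag{9}$$

Indeed, (8) is solved by $m=A\ell/\sigma_0^2$ and $a_i=2A/d$. For $N=0$, (9) interpolates between the log-likelihood value $u\sigma_0/\sqrt n$ and the chi-squared value $u\sqrt{d/2}/n$.

### B. Optimality of the Log-Likelihood Test

Let $\Psi(k):=\sum_{i>k}g_i$ be the mass beyond rank $k$.

**Theorem 2.** *Fix $G_0$ and $P$ on at least four symbols, satisfying B2 and B3. Let $\eta\to0$ and $n\eta^4\to\infty$. Then $\delta^{\rm LL}=(1+o(1))u\sigma_P/\sqrt n$. The log-likelihood test is asymptotically minimax if and only if*

$$\liminf_{n\to\infty}\ \eta^2\sqrt n\,\Psi(CM)\ \ge\ \frac{2u\,\langle\ell,\ell+r\rangle}{\sigma_P}\qquad\text{for every }C>0. \tag{10}$$

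Under (10), the signal-to-noise ratio $\sqrt n\,\Delta/\sigma_P$ identified in [1] is a limit on every test. Neither the corpus nor full knowledge of $G_0$ improves on it in the worst case.

### C. Optimality of $P=G_0$ beyond Local Alternatives

**Theorem 3.** *Fix $B>1$ and a non-uniform $P=G_0$ on at least four symbols, with $\sum_ig_i\ell_i^4<\infty$. Replace the last condition in (3) by $G\le BG_0$. Then $\delta^{\rm LL}=(1+o(1))u\sigma_0/\sqrt n$, and:*

*(a) If $\sqrt n\,\Psi(CM)\to\infty$ for every $C>0$, the log-likelihood test is asymptotically minimax.*

*(b) If $\sqrt n\,\Psi(CM)\to0$ for every $C>0$, then $\delta^*=o(\delta^{\rm LL})$.*

**Corollary 3.1.** *Let $g_i\asymp i^{-s}$ with $s>1$, and let $M=n^{b+o(1)}$. Consider either the setting of Theorem 2 with $\eta=n^{-o(1)}$, or the setting of Theorem 3. The log-likelihood test is asymptotically minimax if $b<1/(2(s-1))$, and is not if $b>1/(2(s-1))$.*

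This follows from $\Psi(k)\asymp k^{1-s}$. Without a corpus, the transition is at $s=3/2$. For $s=1.1$, a corpus of $n^{5-\epsilon}$ tokens does not improve even the leading constant.

### D. Authors with the Same Zipf Law

Suppose now that the author has the same probabilities as the generator and only ranks the symbols differently. A better test then exists for every $s>1$.

**Theorem 4.** *Fix $P=G_0$ with $g_i\sim c\,i^{-s}$, $s>1$. Put $\nu=1/s$ and $K=(cM)^\nu$, and assume $nK/M\to\infty$. Restrict (3) to permutations of $G_0$, and let $\eta\to0$ sufficiently slowly. Then*

$$\delta^*=(1+o(1))\,u\sqrt{\frac{J_\nu K}{nM}},\qquad J_\nu:=2^{\nu-1}\,\Gamma(1+\nu)\,\Gamma(1-\nu)^3. \tag{11}$$

The test is (7) with $f_i=f(Mg_i)$ and $v_i=v(Mg_i)$, where

$$v(\lambda)=2\lambda\int_0^1\frac{k(2\lambda t)}{(1-t)^{\nu}}\,dt,\qquad f(\lambda)=\int_0^1\frac{(1-\nu)k(2\lambda t)+k_1(2\lambda t)}{(1-t)^{\nu}}\,dt. \tag{12}$$

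Here $k(y)=2K_0(2\sqrt y)$, $K_0$ is the modified Bessel function, and $k_1(y)=yk'(y)$. The statistic behaves like the logarithmic loss on symbols with $Mg_i\ll1$, and like a chi-squared statistic on symbols with $Mg_i\gg1$. It improves on the rate $n^{-1/2}$ by a factor of order $M^{(1-1/s)/2}$. The exponent of this gain vanishes as $s$ decreases to one.

## IV. Sequential Models

Now let $G_0$ and the author $G$ be sequential models on a fixed finite alphabet, with unrestricted memory. Write $p_t=G_0(\cdot\mid X_{1:t-1})$ and $q_t=G(\cdot\mid X_{1:t-1})$. Let $V_t$ be the variance of $\log p_t$ under $p_t$. We assume only the following.

(C1) All next-token probabilities of $G_0$ are at least a constant $b>0$.

(C2) Under $G_0$, $\frac1n\sum_{t\le n}V_t\to\sigma^2$ in probability, for a constant $\sigma>0$.

The corpus consists of $N$ independent documents of any lengths, each generated by $G$ from the empty context. We impose the first two conditions of (3), with $P=G_0$, along the observed text:

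$$E_G(\delta):=\Big\{\sum_{t\le n}D(q_t\|p_t)\ge n\delta,\quad\sum_{t\le n}\mathcal H(q_t)\ge\sum_{t\le n}\mathcal H(p_t)\Big\}. \tag{13}$$

The *miss probability* of a test is the supremum, over all sequential models $G$, of the probability under $H_1$ that $E_G(\delta)$ occurs and the test accepts. Define

$$Z:=L(X;G_0)-\sum_{t\le n}\mathcal H(p_t),\qquad L(X;G_0)=-\sum_{t\le n}\log p_t(X_t). \tag{14}$$

Up to sign and normalization, this is the statistic of [4] and [5]. By C2, we can choose $\epsilon_n\to0$ such that $|\frac1n\sum_tV_t-\sigma^2|\le\epsilon_n$ with $G_0$-probability tending to one.

**Theorem 5.** *Assume C1, C2 and $\log(N+1)=o(n)$. Let $\delta=c\sigma/\sqrt n$ with $c>0$ fixed.*

*(a) The test that rejects when $Z>z_\alpha\sigma\sqrt n$ or $|\frac1n\sum_tV_t-\sigma^2|>\epsilon_n$ has Type I error $\alpha+o(1)$ and miss probability at most $\Phi(z_\alpha-c)+o(1)$.*

*(b) Every test with Type I error at most $\alpha+o(1)$, uniformly over authors, has miss probability at least $\Phi(z_\alpha-c)-o(1)$. This remains true if every $q_t$ must equal $p_t$ with at most two entries exchanged.*

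The authors in (b) match the generator in every label-invariant measure of diversity, at every context. Unlike in Theorem 4, this knowledge does not help, because contexts do not repeat.

## V. Conclusions

We compared the log-likelihood test with all other tests, against authors whose entropy is no smaller than the generator's. For independent tokens and local alternatives, a minimax test combines a logarithmic loss with a count of repetitions. The repetitions are useless exactly when the tail of $G_0$ is heavy in the sense of (10). This explains the optimality of $P=G_0$ without a mixture model.

The results are asymptotic and concern the worst case, so a trained classifier may do much better against structured authors. The constants in Theorems 1 and 4 rely on $\eta\to0$. The tests that beat the log-likelihood test use the probabilities of $G_0$, and we have not determined the constant in that regime when $G_0$ can only be sampled.

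## Appendix

We prove two lemmas and then Theorems 1–5. Constants $C$ may change from line to line.

We use the martingale central limit theorem in the following form [15, Ch. VIII]. Consider square-integrable martingales, in discrete or continuous time, that start at zero and have jumps uniformly $o(1)$. If their terminal predictable variations converge in probability to a constant $U^2$, then their terminal values converge in law to $\mathcal N(0,U^2)$.

Both lemmas are proved with Poisson sample sizes, which makes all counts independent. For upper bounds, use subsamples of mean sizes $n-n^{2/3}$ and $(N-M^{2/3})_+$, and accept if too few tokens are available. For lower bounds, give the statistician samples of mean sizes $n+n^{2/3}$ and $N+M^{2/3}$. Either reduction fails with probability $o(1)$. It changes $n$ and $M$ by factors $1+o(1)$, which the slack in the lemmas absorbs.

### A. An Upper Bound

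Given $f$ and $0\le v_i\le C$, define

$$\sigma_T^2=\frac{\|f\|^2}{n}+\frac{\sum_iv_i^2}{2nM},\qquad Q(G)=\sum_iv_i\frac{(G_i-g_i)^2}{g_i},\qquad\mu(G)=\sum_if_i(G_i-g_i)+\frac{Q(G)}2 .$$

**Lemma 1.** *Suppose that every $G\in\mathcal G$ satisfies $|G_i/g_i-1|\le\eta\to0$, and that*

$$n\delta\to\infty,\qquad\sigma_T=O(\delta),\qquad\sum_ig_if_i^4=o(n^3\delta^4),\qquad\sum_i\frac{v_i^4}{g_i^2}=o(n^3M^3\delta^4). \tag{15}$$

*If for a fixed $\gamma>0$,*

$$\mu(G)\ge u\sigma_T+\gamma(\delta+Q(G))\quad\text{for all }G\in\mathcal G, \tag{16}$$

*then $\beta^*(\mathcal G)\le\beta$ for large $n$.*

*Proof.* Take any sequence of authors $G\in\mathcal G$. Let $p=g$ under $H_0$ and $p=G$ under $H_1$. Put $\tilde x_i=O_i-np_i$, $\tilde y_i=Y_i-NG_i$ and $b_i=v_i/(nMg_i)$. The mean of $T=T_{f,v}$ is $0$ under $H_0$ and $\mu(G)$ under $H_1$. Expanding (7) gives $T=\mathbb ET+T^\circ+R$, where

$$T^\circ=\sum_i\Big(\frac{f_i\tilde x_i}n+W_i\Big),\qquad W_i=b_i\Big(\frac{\tilde x_i^2-O_i}2+\tilde x_i\tilde y_i\Big),$$

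$$R=\sum_ib_i\Big(\tilde x_i\big[n(p_i-g_i)+N(G_i-g_i)\big]+\tilde y_i\,n(p_i-g_i)\Big).$$

Since $n\delta\to\infty$, we have $\operatorname{Var}R\le CQ/n=o((\delta+Q)^2)$.

Given the corpus $Y$, the terms of $T^\circ$ are independent and centered. The variable $\tilde x_i^2-O_i$ is uncorrelated with $\tilde x_i$ and has variance $2n^2p_i^2$. Hence

$$\operatorname{Var}(T^\circ\mid Y)=\sum_i\Big[np_i\Big(\frac{f_i}n+b_i\tilde y_i\Big)^2+\frac{b_i^2n^2p_i^2}2\Big],$$

which has mean $(1+O(\eta))\sigma_T^2$. By (15),

$$\mathcal E:=\sum_ib_i^4\,nMg_i^2(1+Mg_i)^2\le\frac2{n^3M^3}\sum_i\frac{v_i^4}{g_i^2}+\frac{C\sigma_T^2}{n^2}=o(\delta^4). \tag{17}$$

In $\operatorname{Var}(T^\circ\mid Y)$, the part linear in $\tilde y$ has variance at most $C\sigma_T^2/(nM)=o(\delta^4)$. The quadratic part has variance at most $C\mathcal E$. Thus $\operatorname{Var}(T^\circ\mid Y)=\sigma_T^2+o_P(\delta^2)$.

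For $O$ Poisson with mean $\lambda$, we have $\mathbb E(O-\lambda)^4=\lambda+3\lambda^2$ and $\mathbb E((O-\lambda)^2-O)^4\le C(\lambda^2+\lambda^4)$. Therefore $\sum_i\mathbb EW_i^4\le C\mathcal E$.

Let $I=\{i:g_if_i^2>\delta\}$, so that $|I|=O(n\delta)$. Each $W_i$ has variance $O(n^{-2})$, so deleting $W_i$ for $i\in I$ changes $T^\circ$ by $o(\delta)$ in $L^2$. After this deletion, split each $\tilde x_i$ with $i\in I$ into $n$ independent centered Poisson variables of parameter $p_i$. The fourth moments of the resulting summands add up to at most

$$C\Big(\mathcal E+n^{-3}\sum_ig_if_i^4+\delta\sigma_T^2/n\Big)=o(\delta^4).$$

By Markov's inequality and Lyapunov's theorem, the conditional law of $T^\circ/\delta$ is within Lévy distance $o_P(1)$ of $\mathcal N(0,\sigma_T^2/\delta^2)$, under either hypothesis.

The conditional threshold is therefore at most $z_\alpha\sigma_T+o_P(\delta+Q)$. The corpus has the same law under both hypotheses. By (16), the Type II error is at most

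$$\Pr(T^\circ\le-z_\beta\sigma_T-\gamma\delta/2)+o(1).$$

Its upper limit is strictly below $\beta$, because $\sigma_T=O(\delta)$. □

### B. A Lower Bound

**Lemma 2.** *Let $G=g(1+m+z)$ be a random vector, not necessarily normalized. Here $m$ is deterministic, and $z$ has mean zero and splits into independent finite blocks $z_c$. Suppose that $|m_i|$, $|z_i|$ and $M\|z_c\|^2$ are all at most $\omega\to0$. Define*

$$U^2:=n\|m\|^2+\frac{nM}2\sum_{i,j}g_ig_j(\mathbb Ez_iz_j)^2 . \tag{18}$$

*Suppose also that a random vector $G'$ lies in $\mathcal G$ with probability tending to one, and that $M\|(G'-G)/g\|^2\to0$ in probability. If $\limsup U<u$, then $\beta^*(\mathcal G)>\beta$ for large $n$.*

*Proof.* The Poisson samples generated by $G$ and by $G'$ are at Hellinger distance $o_P(1)$, so we may work with $G$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under the two hypotheses, averaged over $G$.

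*The likelihood ratio.* View the text as a Poisson process on the time interval $[0,n]$. Let $\hat z(t)$ be the posterior mean of $z$ under $\mathbb P_1$, given the corpus and the text before time $t$. Put $\xi=m+\hat z$. Symbol $i$ arrives with conditional intensity $g_i$ under $\mathbb P_0$ and $g_i(1+\xi_i(t))$ under $\mathbb P_1$. The corpus has the same law under both. So the likelihood ratio $\Lambda=d\mathbb P_1/d\mathbb P_0$ satisfies

$$\log\Lambda=\sum_{\text{arrivals }(t,i)}\log(1+\xi_i(t))-\int_0^n\sum_ig_i\xi_i(t)\,dt .$$

Let $V=\int_0^n\|\xi(t)\|^2dt$, and note that $|\xi_i|\le2\omega$. Under $\mathbb P_1$, $\log\Lambda$ equals $(1+o(1))V/2$ plus a martingale with jumps $o(1)$ and predictable variation $(1+o(1))V$.

*The posterior mean.* We claim that, uniformly over blocks and times,

$$\mathbb E_1\|\hat z_c(t)\|^2\le(1+o(1))(N+t)\sum_{i,j\in c}g_ig_j(\mathbb Ez_iz_j)^2 . \tag{19}$$

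Replacing $g$ by $g(1+m)$ and $z$ by $z/(1+m)$ changes both sides by factors $1+o(1)$. We may therefore take $m=0$, and we drop the block index.

Put $\theta=N+t$ and $\tau_i=\mathbb Ez_i^2$. Let $\Sigma$ be the covariance operator of $z$ for $\langle\cdot,\cdot\rangle$, and let $z'$ be an independent copy of $z$. The sum in (19) equals $\|\Sigma\|_{\rm HS}^2=\mathbb E\langle z,z'\rangle^2$.

Let $O_i$ now denote the pooled counts. Relative to independent Poisson counts of means $\theta g_i$, whose expectation we write $\mathbb E^\circ$, their likelihood is $\Lambda_z=e^{-\theta\langle1,z\rangle}\prod_i(1+z_i)^{O_i}$. Jensen's inequality and $\log(1+x)\ge x-x^2$ give $\mathbb E_z\Lambda_z\ge e^{-\sum_iO_i\tau_i}$. Using the Poisson generating function,

$$\mathbb E_1\|\hat z\|^2=\mathbb E^\circ\frac{\|\mathbb E_z\,z\Lambda_z\|^2}{\mathbb E_z\Lambda_z}\le e^{c_0}\,\mathbb E\Big[\langle z,z'\rangle\,e^{b(z)+b(z')+\theta q}\Big],$$

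where

$$c_0=\theta\langle e^\tau-1,1\rangle,\qquad b(z)=\theta\langle e^\tau-1,z\rangle,\qquad q=\langle e^\tau z,z'\rangle .$$

Each of $c_0$, $b(z)$ and $\theta q$ is $O(\omega)$. Write $e^{\theta q}=1+\theta q(1+O(\omega))$. The term $1$ contributes

$$\big\|\mathbb E\,z(e^{b(z)}-1)\big\|^2\le\|\Sigma\|_{\rm op}\,\mathbb E(e^{b(z)}-1)^2\le C\theta^2\|\tau\|^2\|\Sigma\|_{\rm op}^2=o(1)\,\theta\|\Sigma\|_{\rm HS}^2,$$

because $\theta\|\tau\|^2\le\omega^3$. Also,

$$\mathbb Eq^2=\sum_{i,j}g_ig_je^{\tau_i+\tau_j}(\mathbb Ez_iz_j)^2=(1+o(1))\|\Sigma\|_{\rm HS}^2 .$$

By Cauchy–Schwarz, the other term contributes at most $(1+o(1))\theta\|\Sigma\|^2_{\rm HS}$. This proves (19).

*Conclusion.* We have

$$V=n\|m\|^2+\sum_c\int_0^n2\langle m,\hat z_c\rangle\,dt+\sum_c\int_0^n\|\hat z_c\|^2dt,$$

and different blocks are independent under $\mathbb P_1$. The first sum has mean zero and variance at most $4\omega n\|m\|^2$. The terms of the second sum lie in $[0,\omega]$, so its variance is at most $\omega$ times its mean. Since $\int_0^n(N+t)\,dt=nM/2$, (19) gives $\mathbb E_1V\le U^2+o(1)$.

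Every subsequence thus has a further subsequence along which $V\to U_0^2$ in probability, for some constant $0\le U_0<u$. Along it, $\log\Lambda$ converges to $\mathcal N(U_0^2/2,U_0^2)$ under $\mathbb P_1$. For every $k>0$, a test of $\mathbb P_0$-size at most $\alpha+o(1)$ has power at most $k\alpha+\mathbb E_1(1-k/\Lambda)_++o(1)$. Taking the limit and minimizing over $k$ gives the Gaussian Neyman–Pearson power $\Phi(U_0-z_\alpha)$, which is below $1-\beta$. □

### C. Proof of Theorem 1

Fix a small $\gamma>0$.

*Upper bound.* We prove slightly more: $\delta^*\le(1+o(1))\rho'$ for any $\rho'\ge\rho$ with $n\rho'\to\infty$.

Program (8) is convex. Its two displayed constraints hold strictly when $a=0$ and $m$ is a small positive multiple of $\ell$. Hence there are multipliers $w,\theta\ge0$ with

$$\rho=\sup_{m,a}\Big\{\langle m,r+w\ell\rangle+(1-w)A+\frac\theta2\Big(u^2-n\|m\|^2-\frac{nM}2\sum_ia_i^2\Big)\Big\}.$$

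Put

$$f=r+w\ell,\qquad\bar w=(1-w)_+,\qquad v_i=\min\{\bar w,\ \theta nM\eta^2g_i\}.$$

For $\theta>0$, the supremum is attained at $m=f/(\theta n)$ and $a_i=v_i/(\theta nM)$. This gives

$$\rho=\frac{\theta u^2}2+\frac{\sigma_T^2}{2\theta}+R_0\ \ge\ u\sigma_T+R_0,\qquad R_0:=\frac{\eta^2}2\sum_i(\bar w-v_i)g_i . \tag{20}$$

If $\theta=0$, then $f=0$, $v=0$ and $\rho=R_0$, so the inequality still holds.

Let $G\in\mathcal G((1+2\gamma)\rho')$ and $D=D(G\|G_0)$. By (5), (6) and the entropy condition,

$$\sum_if_i(G_i-g_i)\ge\Delta(G)-\bar wD .$$

Taylor's theorem gives $D\le\frac{1+2\eta}2\sum_i(G_i-g_i)^2/g_i$, and so $\bar wD\le(1+2\eta)(Q/2+R_0)$. For large $n$, the statistic with scores $f$ and weights $(1+\gamma)v$ therefore has mean at least

$$\Delta(G)-(1+\gamma)R_0+\frac\gamma4Q\ \ge\ (1+\gamma)u\sigma_T+\gamma\rho'+\frac\gamma4Q .$$

This is (16) for that statistic, with $\delta=\rho'$ and $\gamma/8$ in place of $\gamma$.

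It remains to check (15). By (20), $\sigma_T\le\rho/u$ and $\theta\le2\rho/u^2$. By B3, $\sum_ig_if_i^4\le Cn^2\rho^4$. Finally,

$$\sum_i\frac{v_i^4}{g_i^2}\le(\theta nM\eta^2)^2\sum_iv_i^2\le C\eta^4n^3M^3\rho^4 .$$

Lemma 1 gives $\delta^*\le(1+2\gamma)\rho'$ for large $n$.

*A bounded correction.* Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\{1,\ell,r\}$. By B3, $\mathcal V$ has an orthonormal basis $(e_j)$ with bounded fourth moments. Choose $t_n\to\infty$ with $t_n=o(\eta\sqrt n)$, and put $\bar e_j=e_j\mathbf 1\{|e_j|\le t_n\}$. Then $\|\bar e_j-e_j\|\to0$. So for large $n$ and every $\phi$, a unique combination $S\phi$ of the $\bar e_j$ satisfies $\Pi S\phi=\Pi\phi$. Moreover,

$$\|S\phi\|\le(1+o(1))\|\Pi\phi\|,\qquad\sup_i|(S\phi)_i|\le Ct_n\|\Pi\phi\| . \tag{21}$$

*Lower bound.* Let $(m,a)$ solve (8). The pair $(A\ell/\sigma_0^2,a)$ is also feasible, so $(1-\kappa)A\le\rho$ by B2. Also,

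$$\rho\le\langle m,\ell+r\rangle\le\frac{u\sigma_P}{\sqrt n}\le\frac{2u\sigma_0}{\sqrt n}. \tag{22}$$

Put $\epsilon=(n\rho)^{-1/2}$ and

$$m'=(1-\gamma)m+\frac{\gamma\rho}{4\sigma_0^2}\,\ell,\qquad a_i'=(1-\gamma)a_i\mathbf 1\{Ma_i\le\epsilon\}.$$

The discarded $a_i$ sum to at most $(M/\epsilon)\sum_ia_i^2\le2u^2/(n\epsilon)=o(\rho)$. Let $z_i=\pm\sqrt{a_i'/g_i}$ with independent fair signs, and define

$$G=g(1+Sm'+z),\qquad G'=g(1+Sm'+z-Sz).$$

We apply Lemma 2 with deterministic part $Sm'$ and single symbols as blocks. By (21) and (22), $U\le(1-\gamma/2+o(1))u$. Moreover,

$$\mathbb E\|\Pi z\|^2=\sum_j\sum_ia_i'g_ie_j(i)^2\le3\epsilon/M .$$

Hence $M\|Sz\|^2\to0$ in probability, and $Sm'-Sz$ is uniformly $o_P(\eta)$. Since $|z_i|\le\sqrt{1-\gamma}\,\eta$, the last condition in (3) holds for $G'$ with probability tending to one.

The projection of $G'/g-1$ onto $\mathcal V$ is exactly $m'$. In particular, $G'$ sums to one. Since $\|Sm'-Sz\|^2=O_P(1/n)=o_P(\rho)$ and $A=O(\rho)$,

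$$D(G'\|G_0)=\tfrac12\|z\|^2+o_P(\rho)=(1-\gamma)A+o_P(\rho).$$

Now (5) and (6) give

$$\mathcal H(G')-\mathcal H(G_0)\ge\frac{\gamma\rho}4-o_P(\rho),\qquad\Delta(G')\ge(1-\gamma)\rho-\frac{\gamma\rho}4-o_P(\rho).$$

So $G'\in\mathcal G((1-2\gamma)\rho)$ with probability tending to one. Lemma 2 gives $\delta^*\ge(1-2\gamma)\rho$ for large $n$. □

### D. Proof of Theorem 2

On $\mathcal G(\delta)$, the mean of $L(X;P)/n$ shifts by at least $\delta$. The loss of one token has variance $(1+O(\eta))\sigma_P^2$ and a bounded fourth moment. The Berry–Esseen theorem gives $\delta^{\rm LL}\le(1+o(1))u\sigma_P/\sqrt n$.

For the reverse inequality, let $\delta$ be a constant multiple of $n^{-1/2}$ and put $m=\delta(\ell+r)/\sigma_P^2$. By B2, $\langle m,\ell\rangle$ is positive and of order $n^{-1/2}$. Choose $\phi\ne0$ supported on four symbols and orthogonal to $\mathcal V$. By continuity, there is $t=O(n^{-1/4})=o(\eta)$ for which $G=g(1+Sm+t\phi)$ has $D(G\|G_0)=\langle m,\ell\rangle$. By (5) and (6), this $G$ lies in $\mathcal G(\delta)$ and its mean shift is exactly $\delta$. The formula for $\delta^{\rm LL}$ follows.

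By Theorem 1, including its upper bound with $\rho'=\max\{\rho,n^{-3/4}\}$, the test is asymptotically minimax if and only if $\rho\sim u\sigma_P/\sqrt n$. Put

$$m_0=\frac{u(\ell+r)}{\sigma_P\sqrt n},\qquad A_0=\langle m_0,\ell\rangle .$$

Condition (10) says that $\eta^2\Psi(CM)\ge(2-o(1))A_0$ for every $C$.

Suppose that (10) holds. A diagonal argument gives integers $k$ with $k/M\to\infty$ and $\eta^2\Psi(k)\ge(2-o(1))A_0$. For fixed $\gamma\in(0,1)$, we can then choose $\theta\le\eta^2g_k$ so that $a_i=\min\{\theta,\eta^2g_i\}$ sums to $2(1-\gamma)A_0$. Since $k\theta\le2A_0$,

$$nM\sum_ia_i^2\le4nMA_0^2/k\to0 .$$

So $((1-\gamma)m_0,a)$ is eventually feasible in (8), with value $(1-\gamma)u\sigma_P/\sqrt n$. Together with (22), this gives $\rho\sim u\sigma_P/\sqrt n$.

Conversely, suppose that $\rho\sim u\sigma_P/\sqrt n$, and let $(m,a)$ solve (8). The first two inequalities in (22) are then asymptotically tight. This forces $\sqrt n\|m-m_0\|\to0$, $A\sim A_0$ and $nM\sum_ia_i^2\to0$. By Cauchy–Schwarz,

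$$2A\le\Big(CM\sum_ia_i^2\Big)^{1/2}+\eta^2\Psi(CM)=o(n^{-1/2})+\eta^2\Psi(CM),$$

which is (10). □

### E. Proof of Theorem 3

Take any sequence of authors in the class. The mean shift is at least $D=D(G\|G_0)$, and the loss of one token has variance at most $B\sigma_0^2$. If $D\ge n^{-1/4}$, Chebyshev's inequality shows that the power tends to one. Otherwise $G/g\to1$ boundedly in $G_0$-probability, so the variance tends to $\sigma_0^2$ and Berry–Esseen applies. The example in the previous proof gives the matching lower bound on $\delta^{\rm LL}$.

(a) Choose $C_n\to\infty$ with $\sqrt n\,\Psi(C_nM)\to\infty$, and put $\eta^2=(\sqrt n\,\Psi(C_nM))^{-1/2}$. Then $\eta\to0$, $n\eta^4\to\infty$, and (10) holds. The class (3) for this $\eta$ is eventually contained in the present class. Theorem 2 gives $\delta^*\ge(1-o(1))u\sigma_0/\sqrt n$.

(b) Choose $k=o(M)$ with $\Psi(k)=o(n^{-1/2})$. Use (7) with $f=0$ and $v_i=\mathbf 1\{i\le k\}$. Relative entropy is at most the chi-squared divergence, so $D\le Q+B^2\Psi(k)$. Thus, for fixed $\epsilon>0$ and large $n$, $D\ge\epsilon/\sqrt n$ implies $Q\ge\epsilon/(2\sqrt n)$.

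Since $G\le Bg$, the variance formulas in the proof of Lemma 1 give

$$\operatorname{Var}T\le C\Big(\frac k{nM}+\frac Qn\Big)=o(Q^2)$$

under both hypotheses. Under $H_0$, $T$ is centered given the corpus, so the conditional threshold is $o_P(Q)$. Under $H_1$, $T=Q/2+o_P(Q)$. Hence the power tends to one and $\delta^*\le\epsilon/\sqrt n$ for large $n$. □

### F. Proof of Theorem 4

*The functions $f$ and $v$.* We use the following standard properties of $K_0$. The function $k$ is positive, is $O(\log(1/y))$ at zero, and decays exponentially in $\sqrt y$, as does $k_1$. Also $k_1'=k$, $k_1(0+)=-1$, and $\int_0^\infty k(y)y^{p-1}dy=\Gamma(p)^2$ for $p>0$.

It follows from (12) that $f=O(\log(1/\lambda))$ and $v=O(\lambda\log(1/\lambda))$ at zero, while $f=O(1/\lambda)$ and $v=O(1)$ at infinity. We claim that

$$\lambda v'-\nu v=2\lambda f,\qquad\lambda f'=v-1 . \tag{23}$$

The first identity follows by differentiating (12). For the second, differentiation gives

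$$\lambda f'=\int_0^1\big[(1-\nu)k_1(2\lambda t)+2\lambda t\,k(2\lambda t)\big](1-t)^{-\nu}dt .$$

Integration by parts turns the first term into $-1+2\lambda\int_0^1k(2\lambda t)(1-t)^{1-\nu}dt$. Adding the second term gives $v-1$.

Let $x$ be the rank divided by $K$, and let $\lambda(x)=x^{-s}$. Then $Mg_i=\lambda(i/K)+o(1)$, uniformly for $i/K$ in compact subsets of $(0,\infty)$. The measure $dx$ corresponds to $\nu\lambda^{-1-\nu}d\lambda$.

By (23), $2f\lambda^{-\nu}=(v\lambda^{-\nu})'$. Integrating by parts, with vanishing boundary terms, gives $\int\lambda f^2dx=\frac12\int v(1-v)\,dx$. Therefore

$$\int\Big(\lambda f^2+\frac{v^2}2\Big)dx=\frac12\int v\,dx=\nu2^{\nu-1}\int_0^\infty\frac{k(y)}{y^{\nu}}\,dy\int_0^1\frac{t^{\nu-1}}{(1-t)^{\nu}}\,dt=J_\nu . \tag{24}$$

*Upper bound.* Let $\delta=u\sqrt{J_\nu K/(nM)}$. By dominated convergence and (24), $u\sigma_T\sim\delta$. Similarly, $\sum_ig_if_i^4=O(K/M)$ and $\sum_iv_i^4/g_i^2=O(M^2K)$. So (15) follows from $nK/M\to\infty$.

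Let $F(\lambda)=\int_0^\lambda f$. For any permutation $G$ of $g$, we have $\sum_iF(MG_i)=\sum_iF(Mg_i)$, and both sums converge absolutely. By (23), $F''=(v-1)/\lambda$ and $\lambda v'$ is bounded. A second-order expansion of $F$ therefore gives

$$\sum_if_i(G_i-g_i)=\frac12\sum_i\big(1-v_i+O(\eta)\big)\frac{(G_i-g_i)^2}{g_i}.$$

Hence $\mu(G)=(1+O(\eta))D(G\|G_0)$, while $Q(G)\le CD(G\|G_0)$. If $D(G\|G_0)\ge(1+\gamma)\delta$, then (16) holds with a smaller constant, and Lemma 1 applies.

*Lower bound.* Let $\tilde v=\chi v$, where $\chi\ge0$ is smooth with compact support in $(0,\infty)$. Define $\tilde f$ by $2\lambda\tilde f=\lambda\tilde v'-\nu\tilde v$, and put $\tilde J=\int(\lambda\tilde f^2+\tilde v^2/2)\,dx$. As $\chi$ increases to one with $\lambda\chi'$ bounded, dominated convergence gives $\tilde J\to J_\nu$ and $\frac12\int\tilde v\,dx\to J_\nu$.

Fix $\chi$ and set $\psi(x)=\lambda\tilde v(\lambda)/(2\lambda'(x)^2)$. Then $\psi\lambda'=-\nu x\tilde v/2$. With derivatives taken in $x$,

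$$(\psi\lambda')'=\lambda\tilde f,\qquad2\psi\lambda'^2=\lambda\tilde v . \tag{25}$$

We now build a random permutation. Fix a small $h>0$ and an integer $B$. Define $t\to0$ by $t^2\tilde J\,nK/M=(1-\gamma)^2u^2$. Cut the ranks into runs of $B$ consecutive integers, and link each run to the run that starts $B\lceil hK/B\rceil$ ranks later. This arranges the runs in chains.

Independently in each chain, exchange at most one pair of probabilities. A pair $\{i,j\}$ from linked runs is chosen with probability

$$\frac t{Bh^2}\,\psi\Big(\frac{i+j}{2K}\Big).$$

Only $O(B/h)$ ranks in a chain can move, and these form a block. The probabilities in a chain sum to $o(1)$, so the construction is valid for large $n$.

In the following estimates, $o(1)$ refers to $n\to\infty$ with $h$ and $B$ fixed, and the implied constants in $O(\cdot)$ depend only on $\chi$ and $s$. By (25) and Taylor's theorem at $x=i/K$,

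$$M\,\mathbb E(G_i-g_i)=t\big(\lambda\tilde f+O(h)+o(1)\big),\qquad M^2\,\mathbb E(G_i-g_i)^2=t\big(\lambda\tilde v+O(h)+o(1)\big).$$

For the at most $2B$ possible partners $j$ of $i$, $M^2\operatorname{Cov}(G_i,G_j)=O(t/B+t^2)$. For the other $j\ne i$ in its block, it is $O(t^2)$. Writing $G=g(1+m+z)$ with $\mathbb Ez=0$, (18) becomes

$$U^2=\frac{nK}M\,t^2\big(\tilde J+O(h+1/B)+o(1)\big).$$

Furthermore, $|G_i/g_i-1|=O(h)$ and $M\|z_c\|^2=O(h^2)+o(1)$.

The divergence $D(G\|G_0)$ is a sum of independent nonnegative block terms, each $O(1/M)$. Its mean is

$$\frac{tK}{M}\Big(\frac12\int\tilde v\,dx+O(h)+o(1)\Big).$$

Since $tK\to\infty$, its ratio to this mean tends to one in probability.

Now let $h\to0$ and $B\to\infty$ slowly enough that the $o(1)$ terms still vanish. Provided $\eta/h\to\infty$, Lemma 2 applies with $G'=G$ and gives

$$\delta^*\ge(1-2\gamma)\,u\sqrt{\frac K{nM}}\cdot\frac{\frac12\int\tilde v\,dx}{\sqrt{\tilde J}}$$

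for large $n$. A diagonal argument over $\gamma\to0$ and $\chi\to1$ proves (11) for all sufficiently slowly vanishing $\eta$. □

### G. Proof of Theorem 5

(a) Under $G_0$, $Z$ is a martingale with bounded increments and predictable variation $\sum_tV_t$. The martingale central limit theorem gives the Type I error.

Take any sequence of authors and put $D_n=\sum_tD(q_t\|p_t)$. Under $G$,

$$Z=\tilde Z+D_n+\sum_t\big(\mathcal H(q_t)-\mathcal H(p_t)\big),$$

where $\tilde Z$ is a martingale with bounded increments. By C1 and Pinsker's inequality, its predictable variation is $W=\sum_tV_t+O(\sqrt{nD_n})$.

Acceptance on $E_G(\delta)$ requires $\tilde Z\le z_\alpha\sigma\sqrt n-D_n$. By Chebyshev's inequality, the probability that this happens with $D_n>n^{3/4}$ is $o(1)$. When $D_n\le n^{3/4}$, acceptance on $E_G(\delta)$ implies

$$\tilde Z\le(z_\alpha-c)\sigma\sqrt n\quad\text{and}\quad|W/n-\sigma^2|\le\epsilon_n':=\epsilon_n+Cn^{-1/8}. \tag{26}$$

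Continue the martingale after time $n$ with independent $\pm1$ steps. Stop it when its predictable variation first reaches $n\sigma^2$. The stopped value, divided by $\sigma\sqrt n$, converges to $\mathcal N(0,1)$.

Consider the interval from the first time the variation reaches $n(\sigma^2-\epsilon_n')$ to the first time it exceeds $n(\sigma^2+\epsilon_n')$. By Kolmogorov's maximal inequality, the martingale oscillates by $o_P(\sqrt n)$ there. On the event (26), this interval contains both $n$ and the stopping time. So (26) has probability at most $\Phi(z_\alpha-c)+o(1)$.

(b) Fix $c'>c$ and put $\theta=c'/(\sigma\sqrt n)$. Choose $k=o(n)$ with $N(1-b)^k\to0$.

Define a random author that agrees with $G_0$ on the first $k$ tokens. At every later context, independently, start from the next-token distribution $p$ of $G_0$ and exchange at most one pair of entries. A pair $\{i,j\}$ with $p_i\ne p_j$ is chosen with probability

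$$\theta\,p_ip_j\,\frac{\log p_i-\log p_j}{p_i-p_j}.$$

By C1, these probabilities sum to $O(\theta)$. The logarithmic mean is used in a similar way in [16]. The resulting distribution $q$ has the same entropy as $p$, and

$$\mathbb Eq_i=p_i\big(1+\theta(-\log p_i-\mathcal H(p))\big),\qquad\mathbb E\,D(q\|p)=\theta\operatorname{Var}_p(\log p). \tag{27}$$

The second identity follows from the first and (5).

Let $\bar G$ be the sequential model with next-token distributions $\mathbb Eq$. A text visits each context at most once. Hence, averaged over the author, the text has law $\bar G$ under $H_1$.

With probability at least $1-N(1-b)^k$, no corpus document begins with the first $k$ tokens of the text. On that event, the rest of the text uses only contexts that the corpus did not visit. So the averaged law of the data under $H_1$ is within total variation $o(1)$ of the law in which the text is drawn from $\bar G$ independently of the corpus.

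Under $G_0$, (27), C2 and the martingale central limit theorem give

$$\log\frac{\bar G(X)}{G_0(X)}=\theta Z-\frac{\theta^2}2\sum_tV_t+o_P(1)\ \Longrightarrow\ \mathcal N\Big(-\frac{c'^2}2,\ c'^2\Big).$$

Hence $\bar G$ is contiguous to $G_0$. By the Neyman–Pearson lemma, every test of size at most $\alpha+o(1)$ accepts under $H_1$ with average probability at least $\Phi(z_\alpha-c')-o(1)$.

Finally, reveal each $q_t$ when its context is reached. By (27), $D_n-\theta\sum_{t>k}V_t$ is a martingale with variance $O(n\theta)=o(n)$. By contiguity, C2 also holds under $\bar G$. Thus $D_n=c'\sigma\sqrt n+o_P(\sqrt n)$, and $E_G(\delta)$ occurs with average probability tending to one. The miss probability is therefore at least $\Phi(z_\alpha-c')-o(1)$. Letting $c'$ decrease to $c$ completes the proof. □
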